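# Self-supervised learning identifies non-linear dynamics among distractors up to a signal-to-noise threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for self-supervised learning usually require the latent model to explain everything that is predictable in the data. We remove this requirement. We consider a stationary $d$-dimensional non-linear system with additive Gaussian noise, mixed injectively with a distractor process of arbitrary dimension and distribution. The distractor is independent of the system, or satisfies a weaker conditional independence. We study $d$-dimensional embeddings under two population losses: InfoNCE with adversarial negatives, and latent prediction with entropy maximization. Every global minimizer recovers the state and its dynamics exactly, up to an affine map, if $\lambda^2<1/(1+15\ell)$. Here $\lambda$ is the one-step maximal correlation of the distractor, and $\ell$ bounds the curvature of the log-density of the predicted state, in units of the noise. The constant 15 cannot be lowered below 1. Under a Poincaré inequality, the squared recovery error is at most linear in the excess loss. In contrast, for $d\ge3$ we give examples where standard dynamics contrastive learning fails at a fixed $\lambda<1$, however small the noise is.

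## 1 Introduction

A recording of a dynamical system rarely contains that system alone. A video also shows a moving background, and a neural population also responds to processes that the experimenter does not model. With a latent state $x$, noise $\varepsilon$, a distractor $z$ and observations $y$, we write

$$
x_{t+1}=f(x_t)+\varepsilon_t,\qquad y_t=g(x_t,z_t). \tag{1}
$$

The task is to infer the state and the dynamics $f$ from the observations, without modeling $g$ or $z$.

In the absence of $z$, González Laiz, Schmidt and Schneider (2025) showed that *dynamics contrastive learning* (DCL) solves this task up to an affine map. Their proof uses that the optimal model reproduces the true conditional distribution of the next observation. A predictable distractor breaks this argument. The distractor may carry more predictive information than the state, even infinitely more, and a small embedding cannot hold both. One would then expect the optimal encoder to compromise between them.

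We show that, for suitable losses, there is no compromise below an explicit threshold. The optimal encoder discards the distractor entirely and identifies the non-linear system exactly. The threshold compares two signal-to-noise ratios and involves no dimension.

**Background.** Identifiability of contrastive learning goes back to Hyvärinen and Morioka (2016) and Zimmermann et al. (2021). Von Kügelgen et al. (2021) allow nuisance variables when the signal is identical in both views. The closest work is by Mikulasch and Zenke (2026b), who identify a stochastically evolving signal with the entropy loss used below. They assume that the nuisance is independent of the past given the signal, and that the optimum retains all predictive information. In our notation their nuisance has $\lambda=0$. In that setting they also treat exponential families, larger embeddings and approximate optima. They examine predictable nuisance in simulations.

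At the other extreme, constant or slow backgrounds can take over a learned representation (Sobal et al., 2022; Gulati and Nemenman, 2026). Actions can be used to filter out such backgrounds (Efroni et al., 2022), but our data are passive. The guarantees of Klindt et al. (2026) and Zhang et al. (2026) for joint-embedding predictive architectures use the spectrum of linear Gaussian dynamics.

**Contributions.** We describe the losses in section 2 and give the exact identifiability result in section 3. Section 4 extends it to approximate minimizers and weakly coupled distractors, under a Poincaré inequality. Section 5 shows that the threshold is optimal up to a factor of 15 in the signal-to-noise ratio, and that the original DCL loss does not satisfy the theorem.

## 2 Contrastive learning with adversarial negatives

As in DCL, a model consists of an encoder $h$ with values in $\mathbb R^d$ and a dynamics model $\hat f:\mathbb R^d\to\mathbb R^d$. We denote the prediction and its target by

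$$
u=\hat f(h(y_t)),\qquad v=h(y_{t+1}).
$$

We allow all measurable $h$ and $\hat f$ for which $u$ and $v$ are square-integrable.

DCL uses the score $\psi(y,y')=-\frac12\|\hat f(h(y))-h(y')\|^2-\alpha(y')$, with a correction term $\alpha$. Our factor $\frac12$ only rescales the embedding. With infinitely many negative samples $y^-$ from the data marginal, its InfoNCE loss (van den Oord et al., 2018) is

$$
\mathcal L_{\rm DCL}=\mathbb E\Big[-\psi(y_t,y_{t+1})+\log\mathbb E_{y^-}e^{\psi(y_t,y^-)}\Big]. \tag{2}
$$

We instead use the target as the anchor, and contrast the prediction with the hardest distribution $\nu$ of negatives on $\mathbb R^d$:

$$
\mathcal L_{\rm adv}=\sup_\nu\ \mathbb E\Big[\tfrac12\|v-u\|^2+\log\int e^{-\|v-\zeta\|^2/2}\,\nu(d\zeta)\Big]. \tag{3}
$$

No correction term is needed. Training a bank of negatives adversarially was proposed by Hu et al. (2021). We can write $\mathcal L_{\rm adv}=\frac12\mathbb E\|v-u\|^2-R(v)$, where

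$$
R(v)=\inf_\nu\ \mathbb E\Big[-\log\int e^{-\|v-\zeta\|^2/2}\,\nu(d\zeta)\Big]
$$

is the Lagrangian form of the rate–distortion function (Blahut, 1972). It lies between $0$ and $\frac12\mathbb E\|v\|^2$.

Our results also cover the entropy loss of Mikulasch and Zenke (2026a,b),

$$
\mathcal L_{\rm ent}=\tfrac12\mathbb E\|v-u\|^2-H(v)+\tfrac d2\log2\pi . \tag{4}
$$

Here $H$ is differential entropy, taken to be $-\infty$ when there is no density. Entropy is at most the cross-entropy with $\nu*\mathcal N(0,I)$, so

$$
\mathcal L_{\rm adv}\le\mathcal L_{\rm ent}. \tag{5}
$$

## 3 Structural identifiability in the presence of distractors

**Data-generating process.** Let $(x_t,z_t)$ be a stationary process satisfying Eq. 1, with measurable $f$ and $g$. The state $x_t\in\mathbb R^d$ is square-integrable. The distractor and the observations take values in standard Borel spaces. The distractor need not be Markov.

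A *distractor feature* is a square-integrable scalar $\varphi=\varphi(x_{t+1},z_{t+1})$ with $\mathbb E[\varphi\mid x_{t+1}]=0$. The *predictability* $\lambda\in[0,1]$ is the smallest number such that

$$
\mathbb E\big(\mathbb E[\varphi\mid x_t,z_t]\big)^2\le\lambda^2\,\mathbb E\varphi^2\qquad\text{for every distractor feature }\varphi. \tag{6}
$$

**Theorem 1 (Exact identification among distractors).** *Assume that*

- *(A1) The state $x_t$ is a measurable function of $y_t$, as is the case when $g$ is injective.*
- *(A2) The noise $\varepsilon_t\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, is independent of $(x_t,z_t)$.*
- *(A3) The distractor $z_{t+1}$ is conditionally independent of $x_t$ given $x_{t+1}$.*
- *(A4) The law of $\Sigma^{-1/2}f(x_t)$ has a density $e^{-U}$ with $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le\ell$, or is a mixture of such densities.*

*Suppose that*

$$
\lambda^2<\kappa:=\frac1{1+15\ell}. \tag{7}
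$$

*Then $\mathcal L_{\rm adv}$ and $\mathcal L_{\rm ent}$ both have minimum $-I(x_t;x_{t+1})$. A model minimizes either loss if and only if there are an orthogonal matrix $Q$ and an offset $b$ such that, with $L=Q\Sigma^{-1/2}$:*

- *(a) The encoder satisfies $h(g(x_t,z_t))=Lx_t+b$ almost surely.*
- *(b) The dynamics model satisfies $\hat f(Lx+b)=Lf(x)+b$ for almost every $x$.*

*If the law in (A4) is a mixture of Gaussians with covariance $I/\ell$, then $\lambda^2<1/(1+\ell)$ suffices in place of Eq. 7.*

*Proof.* See Appendix A. ∎

The proof cuts the distribution of predicted states into nearly Gaussian pieces. On each piece we construct negatives against which no encoder can do better than a rigid image of the whitened state. The chain rule for mutual information then combines the pieces without any error term.

For isotropic noise, Eq. 7 takes the following form.

**Corollary 1.** *Assume (A1)–(A3) with $\Sigma=\sigma^2I$. Suppose $f(x_t)$ has a $C^2$ log-density with Hessian bounded by $\ell_0$ in operator norm. Then the conclusions of Theorem 1 hold whenever*

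$$
\frac{\lambda^2}{1-\lambda^2}<\frac1{15\,\sigma^2\ell_0}.
$$

This is Theorem 1 with $\ell=\sigma^2\ell_0$. The left side is the best signal-to-noise ratio of a distractor feature. The right side is, up to the constant, the squared length scale of the state density divided by the noise variance. For small noise, the distractor may therefore have a correlation time of order $1/(\sigma^2\ell_0)$, even when the state changes completely in one step.

**Corollary 2.** *Assume (A1)–(A3), and let $f$ be a $C^3$ diffeomorphism that agrees with an affine map outside a compact set. Then (A4) holds for a finite $\ell$ depending only on $f$, $\Sigma$ and the law of $x_t$. Every such system thus tolerates a positive level of distractor predictability.*

The proof is in Appendix D.

**Note on assumptions.** If the processes $x$ and $z$ are independent, (A3) holds. Conditioning on $(x_t,x_{t+1})$ then shows that $\lambda$ is the maximal correlation between $z_t$ and $z_{t+1}$. For example, take a background that is kept with probability $\lambda>0$ and is otherwise redrawn from a continuous distribution. Its predictability is $\lambda$, although $I(z_t;z_{t+1})=\infty$. Its appearance may depend arbitrarily on the state through $g$, subject to (A1).

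Theorem 1 restricts $f$ only through stationarity and the law of $f(x_t)$. It needs no continuity of $f$, $g$, $h$ or $\hat f$.

## 4 From exact to approximate minimizers

The same proof controls models whose loss is close to optimal. It also allows the distractor to reveal a little about the previous state. Let $\eta$ be the smallest number such that

$$
|\mathbb E[\chi(x_t)\varphi]|\le\eta\,\big(\mathbb E\operatorname{Var}(\chi(x_t)\mid x_{t+1})\big)^{1/2}\big(\mathbb E\varphi^2\big)^{1/2} \tag{8}
$$

for all square-integrable $\chi(x_t)$ and all distractor features $\varphi$. Under (A3) we have $\eta=0$.

**Theorem 2 (Stability).** *Assume (A1)–(A4), with a single density in (A4). Suppose this density satisfies the Poincaré inequality $\operatorname{Var}F\le P\,\mathbb E\|\nabla F\|^2$ for smooth square-integrable $F$, and that $\gamma:=\kappa-\lambda^2>0$. Put*

$$
C=\frac{216\,(1+P)(1+6\ell P)}{\kappa}+\frac2\gamma .
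$$

*If a model is within $\delta$ of the infimum of $\mathcal L_{\rm adv}$ or of $\mathcal L_{\rm ent}$, there are $L=Q\Sigma^{-1/2}$, with $Q$ orthogonal, and $b$ such that:*

- *(a) $\mathbb E\|h(y_t)-Lx_t-b\|^2\le C\delta$.*
- *(b) $\mathbb E\|\hat f(h(y_t))-Lf(x_t)-b\|^2\le(2C+4)\delta$.*

*If (A3) is replaced by $\eta^2\le\kappa\gamma/144$, both bounds hold with $2\delta+4d\eta^2/\gamma$ in place of $\delta$.*

*Proof.* See Appendix B. ∎

The constant $C$ depends on the dimension only through $\ell$, $P$ and $\lambda$. In the setting of Corollary 1, let $P_0=\sigma^2P$ be the Poincaré constant of $f(x_t)$. In the units of the state, the error in (a) is at most $\sigma^2C\delta$. For fixed $\ell_0$, $P_0$ and $\lambda<1$,

$$
\sigma^2C\longrightarrow216\,P_0(1+6\ell_0P_0)\qquad\text{as }\sigma\to0.
$$

Although the noise is what makes the system identifiable, this guarantee does not deteriorate as the noise vanishes.

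## 5 Limits of identifiability

Let $T:\mathbb R^d\to\mathbb R^d$ be any measurable map that preserves $\mathcal N(0,I)$. One example rotates each point by an angle that depends on its norm. For $\rho,\lambda\in(0,1)$, consider independent stationary processes in $\mathbb R^d$,

$$
x_{t+1}=\rho\,T(x_t)+\sqrt{1-\rho^2}\,\xi_t,\qquad z_{t+1}=\lambda z_t+\sqrt{1-\lambda^2}\,\xi_t', \tag{9}
$$

with standard Gaussian marginals and innovations, and let $g$ be injective. The distractor has predictability $\lambda$. Assumption (A4) holds with $\ell=(1-\rho^2)/\rho^2$, so $1/(1+\ell)=\rho^2$.

**Theorem 3 (Sharpness, and failure of the standard loss).** *For the systems in Eq. 9:*

- *(a) Every minimizing encoder of $\mathcal L_{\rm adv}$ or $\mathcal L_{\rm ent}$ is an invertible affine function of $x_t$ if $\lambda<\rho$, and of $z_t$ if $\lambda>\rho$.*
- *(b) There is an absolute constant $\lambda_0<1$ with the following property. If $d\ge3$, $\rho\ge\frac12$ and $\lambda>\lambda_0$, the infimum of $\mathcal L_{\rm DCL}$ is strictly smaller than its infimum over models whose encoder depends only on $x_t$.*

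*Proof.* See Appendix C. ∎

By part (a), Theorem 1 becomes false if 15 is replaced by any number below 1. In the range $\lambda_0<\lambda<\rho$ of part (b), our two losses identify the system, whereas no minimizer of the DCL loss does.

## 6 Discussion

Contrastive learning is often explained as maximizing mutual information. Theorem 1 shows that a different quantity governs the losses in Eqs. 3 and 4. The total information in the distractor plays no role in the guarantee. Only its most predictable feature matters.

Theorem 3(b) explains why the form of the loss matters. In Eq. 2, a flexible dynamics model can express its own uncertainty. It can then store three state coordinates in two embedding coordinates at a bounded cost, and spend the spare coordinate on a distractor. Adversarial negatives remove this advantage.

Our results concern population losses, Gaussian system noise and a known state dimension. We do not analyze optimization or sampling error, and we report no experiments. For dissipative systems concentrated near a thin attractor, $\ell$ may remain large as the noise decreases. Two questions remain open: the best constant in Eq. 7, and whether the original DCL loss is exact for small positive $\lambda$.

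## 7 Conclusion

Self-supervised system identification does not require the system to be the only predictable part of the data. Under (A1)–(A4) and the threshold in Eq. 7, adversarial contrastive learning and entropy maximization recover a non-linear system exactly and ignore the distractor.

# Supplementary Material

## A Proof of the main result

The proof has five steps. Step 1 bounds the prediction error from below. Steps 2–4 bound $R(v)$ from above, first on a nearly Gaussian piece and then globally. Step 5 combines the two bounds.

We work in units of the noise and write

$$
a=\Sigma^{-1/2}f(x_t),\qquad \varepsilon=\Sigma^{-1/2}\varepsilon_t,\qquad x=a+\varepsilon,\qquad c=(x_t,z_t).
$$

Thus $x$ is the whitened next state, and $I(a;x)=I(x_t;x_{t+1})$ is finite. For vectors and matrices, $\operatorname{Var}$ is the sum of the variances of the entries. Matrix norms are Frobenius norms. We split the target into a state part and a distractor part:

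$$
\bar v(x)=\mathbb E[v\mid x],\qquad \tilde v=v-\bar v(x),\qquad N=\mathbb E\|\tilde v\|^2 .
$$

For a function $w$ with $w(x)$ square-integrable, define

$$
Sw(a)=\mathbb E[w(x)\mid a],\qquad \mathcal E(w)=\mathbb E\operatorname{Var}(w(x)\mid a).
$$

The Gaussian convolution $Sw$ is smooth, with Jacobian $\mathbb E[w(x)\varepsilon^\top\mid a]$. Bessel's inequality gives

$$
\|\nabla Sw(a)\|^2\le\operatorname{Var}(w(x)\mid a). \tag{10}
$$

### Step 1: The prediction error

Let $D=\mathbb E\|u-\mathbb E[v\mid c]\|^2$. The prediction $u$ is a function of $c$, so

$$
\mathbb E\|v-u\|^2=D+\mathbb E\|v\|^2-\mathbb E\|\mathbb E[v\mid c]\|^2 .
$$

By (A2), $\mathbb E[v\mid c]=S\bar v(a)+\mathbb E[\tilde v\mid c]$. Each coordinate of $\tilde v$ is a distractor feature. Expanding the squares and using Eq. 6 gives

$$
\mathbb E\|v-u\|^2\ge D+\mathcal E(\bar v)+(1-\lambda^2)N-2\,\mathbb E[S\bar v(a)\cdot\tilde v].
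$$

We also have $\mathbb E\operatorname{Var}(S\bar v(a)\mid x)\le\mathbb E\|S\bar v(a)-\bar v(x)\|^2=\mathcal E(\bar v)$. By Eq. 8 and the Cauchy–Schwarz inequality,

$$
\mathbb E\|v-u\|^2\ge D+\mathcal E(\bar v)+(1-\lambda^2)N-2\eta\sqrt{\mathcal E(\bar v)N}. \tag{11}
$$

The last term vanishes under (A3).

### Step 2: A variance bound

The next lemma adapts an argument of Cordero-Erausquin, Fradelizi and Maurey (2004). They showed that the Poincaré bound for a strongly log-concave law improves by a factor of two for functions whose gradient has mean zero.

**Lemma 1.** *Let $a$ have density $e^{-U}$, with $U\in C^2$ and $0\prec\beta_0I\preceq\nabla^2U\preceq\beta I$. For every scalar $w$ with $w(x)$ square-integrable,*

$$
\operatorname{Var}w(x)\le\Big(1+\frac1{2\beta_0}\Big)\mathcal E(w)+\frac1{2\beta_0}\|\mathbb E[w(x)\varepsilon]\|^2 .
$$

*Proof.* We first show that, for smooth $F$ with $F(a)$ and $\nabla F(a)$ square-integrable,

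$$
\operatorname{Var}F\le\frac1{2\beta_0}\big(\mathbb E\|\nabla F\|^2+\|\mathbb E\nabla F\|^2\big). \tag{12}
$$

Convolving $U$ with a narrow even mollifier preserves the Hessian bounds and changes $U$ by a uniformly small amount. We may therefore assume that $U$ is smooth.

Let $\mathcal A=\sum_i\partial_i^2-\nabla U\cdot\nabla$. We use three standard facts (Cordero-Erausquin et al., 2004; Bakry et al., 2014):

- The law $e^{-U}$ satisfies the Poincaré inequality with constant $1/\beta_0$.
- For $\chi\in C_c^\infty$, we have $\mathbb E(\mathcal A\chi)^2=\mathbb E\|\nabla^2\chi\|^2+\mathbb E[\nabla\chi^\top\nabla^2U\,\nabla\chi]$.
- The functions $\mathcal A\chi$ with $\chi\in C_c^\infty$ are dense in the mean-zero subspace of $L^2(e^{-U})$.

The first two facts imply $\mathbb E(\mathcal A\chi)^2\ge2\beta_0\operatorname{Var}\nabla\chi+\beta_0\|\mathbb E\nabla\chi\|^2$. Integrating by parts and completing squares yields

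$$
-2\,\mathbb E[F\mathcal A\chi]-\mathbb E(\mathcal A\chi)^2
=2\,\mathbb E[\nabla F\cdot\nabla\chi]-\mathbb E(\mathcal A\chi)^2
\le\frac{\operatorname{Var}\nabla F}{2\beta_0}+\frac{\|\mathbb E\nabla F\|^2}{\beta_0}.
$$

By the third fact, the supremum of the left side over $\chi$ is $\operatorname{Var}F$. This proves Eq. 12.

Now write $\operatorname{Var}w(x)=\mathcal E(w)+\operatorname{Var}Sw(a)$, and apply Eqs. 12 and 10 to $F=Sw$. ∎

### Step 3: Negatives for a nearly Gaussian piece

**Lemma 2.** *Let $a$ be as in Lemma 1. Let $v\in\mathbb R^d$ be square-integrable and conditionally independent of $a$ given $x$. Put $K=\beta/\beta_0$, suppose that $K/2<q<2-K$, and set*

$$
\kappa_0=\frac q{q+\beta},\qquad c_0=\min\Big\{2-q-K,\ 1-\frac K{2q}\Big\}>0 .
$$

*Then there is an orthogonal matrix $Q$ such that*

$$
2R(v)-2I(a;x)\le\mathcal E(\bar v)+(1-\kappa_0)N-\kappa_0c_0\,\mathcal E(\bar v-Qx). \tag{13}
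$$

*Proof.* Take a singular value decomposition $\mathbb E[v\varepsilon^\top]=O_1\operatorname{diag}(s_i)O_2^\top$, with $s_i\ge0$, and let $Q=O_1O_2^\top$. The statement is invariant under rigid changes of the coordinates of $v$ and of $a$. We may therefore assume $O_1=O_2=I$ and $\mathbb Ea=\mathbb Ev=0$.

Write $e_i=\mathcal E(\bar v_i-s_ix_i)$ and $N_i=\mathbb E\tilde v_i^2$. Conditional independence gives $\mathbb E[\bar v(x)\varepsilon^\top]=\operatorname{diag}(s_i)$. Hence, for every real $r$,

$$
\mathcal E(\bar v_i-rx_i)=e_i+(s_i-r)^2. \tag{14}
$$

*Choice of negatives.* Since $K\ge1$, the number $\theta=1-\sqrt q$ lies in $(0,\frac12)$. Define

$$
r_i=1+\theta(s_i-1)\ge\sqrt q,\qquad G=\operatorname{diag}(r_i),\qquad M=\operatorname{diag}\Big(\frac{r_i}{r_i^2+\beta}\Big),\qquad w=v-Gx .
$$

Let $\nu$ be the law of $Ga$. For fixed $(x,v)$, translating the integration variable gives

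$$
\int e^{-\|v-\zeta\|^2/2}\,\nu(d\zeta)=\int\exp\Big(-\tfrac12\|v-G(a'+Mw)\|^2-U(a'+Mw)\Big)\,da' .
$$

Apply Jensen's inequality with the posterior density $p(a'\mid x)$, which is also the density of $a$ given $(x,v)$. Since $v-Ga=G\varepsilon+w$, we obtain

$$
R(v)\le\tfrac12\mathbb E\|G\varepsilon+(I-GM)w\|^2+\mathbb E\,U(a+Mw)+\mathbb E\log p(a\mid x). \tag{15}
$$

*Evaluation.* The upper Hessian bound gives

$$
U(a+Mw)\le U(a)+\nabla U(a)\cdot Mw+\tfrac\beta2\|Mw\|^2 .
$$

Moreover, $\mathbb E[U(a)+\log p(a\mid x)]=I(a;x)$. Integrating the gradient in $a$ of $e^{-U(a)-\|x-a\|^2/2}$ shows that $\mathbb E[\nabla U(a)\mid x]=\mathbb E[\varepsilon\mid x]$. By conditional independence,

$$
\mathbb E[\partial_iU(a)\,w_i]=\mathbb E[\varepsilon_iw_i]=s_i-r_i=:t_i .
$$

Substituting these relations and the entries of $M$ into Eq. 15 yields

$$
2R(v)-2I(a;x)\le\sum_i\Big(r_i^2+\frac{2(1+\beta)r_it_i+\beta\,\mathbb Ew_i^2}{r_i^2+\beta}\Big).
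$$

We have $\mathbb Ew_i^2=\operatorname{Var}(\bar v_i-r_ix_i)+N_i$. Lemma 1 and Eq. 14 therefore give

$$
\beta\,\mathbb Ew_i^2\le(\beta+K)t_i^2+(\beta+K/2)e_i+\beta N_i .
$$

Using $\mathcal E(\bar v)=\sum_i(e_i+s_i^2)$ and $s_i^2-r_i^2=2r_it_i+t_i^2$, we arrive at

$$
\mathcal E(\bar v)+N-2R(v)+2I(a;x)\ge\sum_i\frac{2r_i(r_i^2-1)t_i+(r_i^2-K)t_i^2+(r_i^2-K/2)e_i+r_i^2N_i}{r_i^2+\beta}. \tag{16}
$$

*Positivity.* Recall that $r_i-1=\theta(s_i-1)$ and $t_i=(1-\theta)(s_i-1)$. The first two terms of the numerator thus sum to $r_i^2(s_i-1)^2\,\Psi(1/r_i)$, where

$$
\Psi(\tau)=(1-\theta)\big[1+\theta+2\theta\tau-K(1-\theta)\tau^2\big].
$$

This function is concave, and $1/r_i$ lies in $[0,1/(1-\theta)]$. Its values at the endpoints are $1-\theta^2$ and $1-\theta^2+2\theta-K=2-q-K$. The second is smaller because $2\theta<K$. Hence $\Psi(1/r_i)\ge c_0$.

Since $r_i^2\ge q$, we also have $r_i^2-K/2\ge c_0r_i^2$ and $r_i^2/(r_i^2+\beta)\ge\kappa_0$. The right side of Eq. 16 is therefore at least

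$$
\kappa_0\sum_i\big[c_0\big((s_i-1)^2+e_i\big)+N_i\big]=\kappa_0c_0\,\mathcal E(\bar v-x)+\kappa_0N .
$$

This is Eq. 13. ∎

### Step 4: Combining the pieces

The quantities $R(v)$, $N$, $\mathcal E(\bar v)$ and $I(a;x)$ depend only on the laws of the pairs $(a,x)$ and $(x,v)$. In this step we may therefore take $v$ and $a$ conditionally independent given $x$, whether or not (A3) holds.

We decompose the law of $a$ by a Gaussian observation, as in stochastic localization (Eldan, 2013). Draw the mixture index $j$ of (A4) from its conditional law given $a$. With an independent standard Gaussian $\xi$, put

$$
W=a+\frac{\xi}{\sqrt{9\ell}},\qquad \omega=(j,W).
$$

Then $\omega-a-x-v$ is a Markov chain. Given $\omega$, the density of $a$ is proportional to $\exp(-U_j(a)-\frac{9\ell}2\|a-W\|^2)$. The Hessian of its negative logarithm lies between $8\ell I$ and $10\ell I$. Conditioning on $\omega$ changes neither the law of $x$ given $a$ nor the law of $v$ given $x$.

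Apply Lemma 2 conditionally on $\omega$, with $K=5/4$ and $q=25/36$. These values give

$$
c_0=\frac1{18},\qquad \kappa_0=\frac1{1+14.4\,\ell}\ge\kappa .
$$

Let $\nu_\omega$ and $Q_\omega$ be the negatives and the matrix constructed in its proof. A measurable choice of singular value decomposition makes them measurable in $\omega$.

Write $Z_\omega(v)=\int e^{-\|v-\zeta\|^2/2}\nu_\omega(d\zeta)$, and use the average of the $\nu_\omega$ as the distribution of negatives. Jensen's inequality, with the law of $\omega$ given $(x,v)$, shows that

$$
R(v)\le I(x;\omega)+\mathbb E[-\log Z_\omega(v)].
$$

The proof of Lemma 2 establishes Eq. 13 with $\mathbb E[-\log Z_\omega(v)\mid\omega]$ in place of $R(v)$. We average that bound over $\omega$ and use the chain rule $I(x;\omega)+I(a;x\mid\omega)=I(a;x)$. The result is

$$
2R(v)-2I(a;x)\le\mathcal E(\bar v)+(1-\kappa)N-\frac\kappa{18}\Delta,\qquad
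\Delta:=\mathbb E\operatorname{Var}\big(\bar v(x)-Q_\omega x\mid a,\omega\big). \tag{17}
$$

### Step 5: Identification

Subtracting Eq. 17 from Eq. 11 gives, for every model,

$$
2\big(\mathcal L_{\rm adv}+I(a;x)\big)\ge D+\frac\kappa{18}\Delta+(\kappa-\lambda^2)N-2\eta\sqrt{\mathcal E(\bar v)N}. \tag{18}
$$

Under (A3) and Eq. 7 the right side is non-negative. By Eq. 5, both losses are at least $-I(a;x)$.

Models satisfying (a) and (b) exist by (A1). For such a model, $v=Qx+b$ and $u=Qa+b$. Therefore

$$
\mathcal L_{\rm ent}=\tfrac d2\log(2\pi e)-H(x)=-I(a;x), \tag{19}
$$

and the model minimizes both losses.

Conversely, a minimizer of either loss has $D=\Delta=N=0$. From $N=0$ we get $v=\bar v(x)$. Since $\Delta=0$, there is a value of $(a,\omega)$ for which $\bar v(x)-Q_\omega x$ has zero variance under $\mathcal N(a,I)$. This law has a positive density, so $\bar v(x)=Qx+b$ almost everywhere, for an orthogonal $Q$ and some $b$. Stationarity gives (a). Finally, $D=0$ implies $u=\mathbb E[v\mid c]=Lf(x_t)+b$. This gives (b), because $x_t$ has a positive density.

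For the last claim of the theorem, take $\omega$ to be the mixture index alone. Each piece is then Gaussian, with $\beta_0=\beta=\ell$, and Lemma 2 applies for every $q\in(\frac12,1)$. If $\lambda^2<1/(1+\ell)$, choose $q$ so that $\kappa_0=q/(q+\ell)>\lambda^2$. Eq. 18 then holds with $\kappa_0$ and $c_0$ in place of $\kappa$ and $\frac1{18}$, and the same conclusion follows. ∎

## B Proof of the stability result

**Step 1: Small excess loss.** Eq. 19 does not use (A3), so both infima are at most $-I(a;x)$. By Eq. 5, the given model satisfies $\mathcal L_{\rm adv}\le-I(a;x)+\delta$. Under (A3), Eq. 18 yields

$$
D+\frac\kappa{18}\Delta+\gamma N\le2\delta. \tag{20}
$$

Without (A3), we use $\mathcal E(\bar v)\le2\Delta+2d$ and $\eta^2\le\kappa\gamma/144$ to get

$$
2\eta\sqrt{\mathcal E(\bar v)N}\le\frac{\gamma N}2+\frac{2\eta^2}\gamma\mathcal E(\bar v)\le\frac{\gamma N}2+\frac{\kappa\Delta}{36}+\frac{4d\eta^2}\gamma .
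$$

Eq. 20 then holds with $2\delta+4d\eta^2/\gamma$ in place of $\delta$. It remains to deduce (a) and (b) from Eq. 20.

**Step 2: The local rotations nearly agree.** For $\tau>0$, let $W_\tau=a+\sqrt\tau\,\xi$. We apply the Poincaré inequality to $\mathbb E[\chi(W_\tau)\mid a]$ and use a rescaling of Eq. 10. For every square-integrable $\chi(W_\tau)$ this gives

$$
\operatorname{Var}\chi(W_\tau)\le(1+P/\tau)\,\mathbb E\operatorname{Var}(\chi(W_\tau)\mid a). \tag{21}
$$

A bound of this kind underlies the analysis of proximal sampling by Chen et al. (2022).

There is only one mixture component, so $\omega=W$ and $\tau=1/(9\ell)$. By Eq. 10,

$$
\mathbb E\operatorname{Var}(Q_W\mid a)\le\mathbb E\|Q_W-\nabla S\bar v(a)\|^2\le\Delta .
$$

Eq. 21 gives $\operatorname{Var}Q_W\le(1+9\ell P)\Delta$. Two independent copies of $Q_W$ have mean squared distance $2\operatorname{Var}Q_W$. Hence some fixed orthogonal $Q$ satisfies $\mathbb E\|Q_W-Q\|^2\le2(1+9\ell P)\Delta$. It follows that

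$$
\mathcal E(\bar v-Qx)\le2\Delta+2\,\mathbb E\|Q_W-Q\|^2\le6(1+6\ell P)\Delta .
$$

**Step 3: State and dynamics.** Put $b=\mathbb E[v-Qx]$. Eq. 21 with $\tau=1$, followed by Eq. 20, gives

$$
\mathbb E\|v-Qx-b\|^2=\operatorname{Var}(\bar v(x)-Qx)+N\le6(1+P)(1+6\ell P)\Delta+N\le C\delta .
$$

By stationarity this is (a). Since $\mathbb E[x\mid c]=a$, Jensen's inequality gives $\mathbb E\|\mathbb E[v\mid c]-Qa-b\|^2\le C\delta$. Together with $D\le2\delta$, this proves (b). ∎

## C Proof of Theorem 3

**Part (a).** By Mehler's formula, two standard Gaussian vectors with cross-covariance $rI$ have maximal correlation $|r|$. Thus $z$ has predictability $\lambda$. Viewed as a distractor, $x$ has predictability at most $\rho$, because $x_{t+1}$ depends on $x_t$ only through the standard Gaussian vector $T(x_t)$. If $\lambda<\rho$, apply the last claim of Theorem 1. If $\lambda>\rho$, apply it with the roles of $x$ and $z$ exchanged.

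**Part (b).** Put $\sigma=\sqrt{1-\rho^2}$. If the encoder depends only on the state, the score is a function of $(x_t,y_{t+1})$. Gibbs' inequality then gives

$$
-\mathcal L_{\rm DCL}\le I(x_t;y_{t+1})=d\log(1/\sigma). \tag{22}
$$

We construct a model that exceeds this value. Below, $C_1,C_2,\dots$ are absolute constants.

**Step 1: Packing three coordinates.** Apply the standard normal distribution function to the first three coordinates of a point $x$, and call the result $p(x)\in(0,1)^3$. Interleave their binary digits to obtain the Morton code $m(x)\in(0,1)$. We use three of its properties:

- Under $\mathcal N(0,I)$, the code is uniformly distributed.
- It determines $p(x)$ almost surely.
- Points in a common dyadic cube of side $2^{-j}$ have codes that differ by at most $8^{-j}$.

Define

$$
\mu=m(f(x_t)),\qquad s^2=\sigma^6+\mathbb E\big[(m(x_{t+1})-\mu)^2\mid x_t\big].
$$

We claim that

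$$
\mathbb E\log s\le3\log\sigma+C_1. \tag{23}
$$

Choose $n\ge0$ with $2^{-n-1}<\sigma\le2^{-n}$. Let $2^{-j}\tau_j$ be the distance from $p(f(x_t))$ to the boundary of its dyadic cube of side $2^{-j}$. The map $p$ is 1-Lipschitz in the first three coordinates. By Markov's inequality for the seventh moment, the conditional probability that $p(x_{t+1})$ leaves this cube is at most $C_2(2^j\sigma/\tau_j)^7$. Summing over the first level at which the two points separate gives

$$
s^2\le\sigma^6+64^{-n}+C_2\sum_{j=1}^n64^{-(j-1)}\Big(\frac{2^j\sigma}{\tau_j}\Big)^7\le C_3\,\sigma^6\Big(1+\sum_{j=1}^n2^{j-n}\tau_j^{-7}\Big).
$$

The density of $p(f(x_t))$ is at most $\rho^{-3}\le8$. Hence $\mathbb P(\tau_j\le r)\le48r$, and $\mathbb E\tau_j^{-1/2}\le C_4$. Subadditivity of the power $1/14$ now gives $\mathbb E(s^2/\sigma^6)^{1/14}\le C_5$. Jensen's inequality proves Eq. 23.

**Step 2: Using the spare coordinate.** With superscripts denoting coordinates, take

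$$
h(g(x,z))=\big(m(x),\ m(x)^2,\ z^{(1)},\ x^{(4)},\dots,x^{(d)}\big).
$$

This embedding determines $x$ and $z^{(1)}$ almost surely. For a candidate $y'=g(x',z')$, consider the score

$$
-\frac{(m(x')-\mu)^2}{2s^2}+\log\frac{\pi(z'^{(1)}\mid z_t^{(1)})}{\pi(z'^{(1)})}+\sum_{i=4}^d\log\frac{\pi(x'^{(i)}\mid x_t)}{\pi(x'^{(i)})},
$$

where $\pi$ denotes the true Gaussian conditional and marginal densities.

Up to a term depending only on $y_t$, this score equals $\hat f(h(y_t))\cdot h(y')-B(h(y'))$, for a measurable $\hat f$ and a quadratic function $B$. The prediction is square-integrable because $s\ge\sigma^3$. Terms depending only on $y_t$ cancel in Eq. 2. The score is therefore realized by DCL with $\alpha(y')=B(h(y'))-\frac12\|h(y')\|^2$.

The three groups of coordinates are independent under the negative distribution, so their contributions to the loss add. The first contributes at least $-\frac12-\mathbb E\log(\sqrt{2\pi}\,s)$ to $-\mathcal L_{\rm DCL}$. The other two contribute their mutual informations. By Eq. 23,

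$$
-\mathcal L_{\rm DCL}\ge d\log\frac1\sigma+\frac12\log\frac1{1-\lambda^2}-C_6 .
$$

This exceeds the bound in Eq. 22 once $\lambda$ is larger than an absolute constant $\lambda_0<1$. ∎

## D Proof of Corollary 2

After a linear change of coordinates, $\Sigma=I$. Let $A$ be the affine map that agrees with $f$ outside a compact set. It is invertible because $f$ is injective. By stationarity, the law of $x_t$ is a mixture $\int\mathcal N(w,I)\,\mu(dw)$.

The density $\pi$ of $f(x_t)$ is positive and $C^2$. Outside a compact set $E$, it agrees with the density of $A(x_t)$. Let $\pi_r$ be the part of the latter density contributed by centers with $\|w\|>r$. It is a mixture of Gaussians with a common covariance, and it tends to zero uniformly as $r\to\infty$.

Choose $r$ so large that $\mu(\|w\|\le r)>0$ and $\pi-\pi_r>0$ on $E$. The Hessian of $\log(\pi-\pi_r)$ is bounded on $E$ by compactness. Outside $E$, the function $\pi-\pi_r$ is a Gaussian mixture with a common covariance $V$ and bounded centers. Its log-Hessian there is $-V^{-1}+V^{-1}\Gamma V^{-1}$, where $\Gamma$ is the posterior covariance of the center. This is bounded as well.

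Thus $\pi=(\pi-\pi_r)+\pi_r$ is a mixture of densities with uniformly bounded log-Hessians, which is (A4). ∎
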